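# How Far Can Data Shapley Fall Below the Instrumental Value of Data?

Claude

*Autonomous unpublished manuscript*

> "… this law, if it worked without friction, would give to every agent of production the amount of wealth which that agent creates."
>
> — J. B. Clark, *The Distribution of Wealth* (1899)

## Abstract

If a data seller is paid her Data Shapley value, how much less can she receive than her data adds to what the buyer already has? Ai et al. (2024) call the latter amount the *instrumental value* of the data, and argue that Data Shapley tends to exceed it. We determine the worst case in the opposite direction in their model, where the buyer runs a Bayesian linear regression to predict at one context.

With $n$ sellers and $d$ parameters, the supremum of the ratio of instrumental value to Data Shapley is exactly
$$n\left(1-\binom{n-1}{d}\Big/\binom{n+d-1}{d}\right).$$
This number has order $\min\{n,d^2\}$ and increases to $d^2$ as $n$ grows. It requires no assumption on the designs, noise levels or prior covariance. It is the same for information gain, for squared loss, and for every other valuation that is increasing and concave in posterior precision. We also find the exact ratio for every semivalue, including Data Banzhaf and Beta Shapley.

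The order $\min\{n,d^2\}$ persists when each seller owns one record. For data of non-negligible information gain, the ratio is at most linear in the effective dimension. Finally, the best division of the buyer's value has worst-case ratio $\min\{n,d\}$, so Data Shapley is quadratically worse than necessary in large markets.

## 1 Introduction

A buyer who pools data from several sellers must decide what each contribution is worth. There are two prominent answers.

- **[average contribution]** Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019) averages what a dataset adds over subsets of the other datasets.
- **[marginal contribution]** The instrumental value (Ai et al., 2024) is what the dataset adds for the buyer's own task, given everything else he holds.

Ai et al. argue that the first usually overstates the second, and illustrate this with a one-parameter example. The overstatement can be arbitrarily large, since nearly redundant data retain their value in small coalitions.

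Understatement has a different economic effect. Suppose a seller has production cost $c$, Shapley payment $\phi$ and instrumental value $\Delta$. If $\phi<c<\Delta$, her data are worth producing but she will not produce them. Thus $\Delta/\phi$ bounds the benefit-to-cost ratio of data that Shapley payments can keep out of the market.

If the buyer valued information about the whole parameter vector, his valuation would be submodular and this ratio would be at most one (Sim et al., 2020). The valuation of Ai et al., however, depends on a *context*: only one linear functional of the parameter matters. A record can then be useless alone and useful together with others. Monotonicity gives $\Delta\le n\phi$, which says little in a large market. We ask how large the ratio can really be.

### 1.1 Our Contributions

**A polynomial structure for instrumental value.** Consider the value of a dataset as a function of which other datasets are missing. We show that it dominates the square of a polynomial of degree $d-1$, with equality when nothing is missing (Theorem 1). Conversely, a tridiagonal family of regression problems realizes enough of these squares to make the bound sharp (Proposition 1).

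**Exact comparisons.** The worst case for every semivalue therefore equals the value of a univariate least-squares problem (Theorem 2). Solving it gives the following ratios.

| Rule | Worst-case ratio of instrumental value to assigned value |
|---|---|
| Data Shapley | $n\left(1-\binom{n-1}{d}/\binom{n+d-1}{d}\right)$, increasing in $n$ to $d^2$ |
| Data Banzhaf | $\sum_{l<d}\binom{n-1}{l}$ |
| Beta$(\alpha,1)$-Shapley, over all $n$ | $\binom{d-1+\alpha}{d-1}^2$ |

For Data Shapley, both the limit $d^2$ and the order $\min\{n,d^2\}$ remain correct when each seller has a single record (Theorem 3).

**When the gap is only linear.** The quadratic gap needs very small values. We bound the ratio by the effective dimension and the logarithm of the reciprocal value, and this bound is tight up to logarithmic factors (Theorem 4). We also show that all instrumental values sum to at most $d$ times the value of the pool (Theorem 5). This identifies the best guarantee of any division of that value.

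### 1.2 Related Works

**Comparing data values:** The closest work is Ai et al. (2024), whose model and valuation we use. Their comparison with Data Shapley is qualitative. Beta Shapley (Kwon and Zou, 2022) and Data Banzhaf (Wang and Jia, 2023) are semivalues in the sense of Dubey et al. (1981). Tailor et al. (2026) use information loss at a query for data attribution. For feature importance, Owen (2014) brackets the Shapley value between two Sobol' indices when inputs are independent. Owen and Prieur (2017) and Verdinelli and Wasserman (2023) study dependent inputs. We know of no earlier bound on our ratio, other than $n$, that holds for all designs.

**Complementary information:** It is well known that information can have increasing returns (Krause and Guestrin, 2005; Das and Kempe, 2008). Liang and Mu (2020) study complementary Gaussian sources in essentially the present model. Work on approximate submodularity controls the effect through eigenvalues, signal-to-noise ratios or leverage (Das and Kempe, 2011; Chamon and Ribeiro, 2017; Mussmann, 2026). Our exact bounds depend on none of these.

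**Polynomial methods:** We use the symmetrization of Minsky and Papert (1969) and classical evaluations of Christoffel functions (Szegő, 1975). The threshold $d\asymp\sqrt n$ has the same origin as the approximate degree of AND (Nisan and Szegedy, 1994). Our single-record construction adapts the products of rescaled sine quotients used by Ingham (1934). These tools are not new. Our contribution is the two-way reduction between them and data valuation, and its consequences.

## 2 Instrumental Value with Many Sellers and its Polynomial Structure

### 2.1 The Context: Bayesian Regression and Pooled Data

The buyer has a Gaussian prior with covariance $\Sigma_q\succ0$ on $\beta\in\mathbb R^d$. He wants to predict $\langle x,\beta\rangle$ for a context $x\ne0$. Seller $j\in N=\{1,\dots,n\}$ produces $Y_j=X_j\beta+\epsilon_j$, with independent noise $\epsilon_j\sim\mathcal N(0,\Sigma_j)$.

Her *information matrix* $A_j=X_j^T\Sigma_j^{-1}X_j$ can be any positive semidefinite matrix. She holds a *single record* if $A_j$ has rank at most one. For $S\subseteq N$ and $H\succ0$, put
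$$H_S=\Sigma_q^{-1}+\sum_{j\in S}A_j,\qquad \tau(H)=\frac1{x^TH^{-1}x}=\min_{v:\,v^Tx=1}v^THv .$$
Thus $\tau(H_S)$ is the posterior precision of $\langle x,\beta\rangle$ given the data of $S$.

**Definition 1 (Concave Valuations).** A *concave valuation* is
$$V(S)=u(\tau(H_S))-u(\tau(H_\emptyset)),$$
where $u:(0,\infty)\to\mathbb R$ is concave and strictly increasing.

The *canonical valuation* of Ai et al., which is information gain, has $u=\frac12\log$. Squared loss has $u(\tau)=-1/\tau$. Absolute loss and information gain about a noisy label are also covered.

An invertible affine change of parameter preserves $V$ and the ranks of the $A_j$. Every example below can therefore be given the prior $\mathcal N(0,I_d)$.

Fix a seller $i$. Write $M=N\setminus\{i\}$ and $\Delta_i(S)=V(S\cup\{i\})-V(S)$ for $S\subseteq M$.

**Definition 2 (Instrumental Value and Semivalues).** The *instrumental value* of seller $i$ is $\Delta_i=\Delta_i(M)$. For a probability vector $w=(w_0,\dots,w_{n-1})$, her *semivalue* is
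$$\phi_i^w=\sum_{k=0}^{n-1}w_k\,\mathbb E_{|R|=k}\,\Delta_i(M\setminus R),$$
where $R$ is a uniformly random $k$-subset of $M$.

Note that $k$ counts the *missing* sellers. Data Shapley $\phi_i$ has $w_k=1/n$, and Data Banzhaf has $w_k=2^{1-n}\binom{n-1}k$.

Let $R_t$ contain each member of $M$ independently with probability $t$. The beta integral gives the formula of Owen (1972):
$$\phi_i=\int_0^1\mathbb E\,\Delta_i(M\setminus R_t)\,dt. \tag{1}$$
Beta$(\alpha,1)$-Shapley, for $\alpha>0$, replaces $dt$ by $\alpha t^{\alpha-1}dt$.

**Example 1 (Data Shapley can understate).** Take the canonical valuation, the prior $\mathcal N(0,I_2)$, unit noise and $x=(1,0)$. Seller 1 has a record at $(1,1)$ and seller 2 has one at $(0,1)$. Alone, the second record is worthless. After the first, it raises the precision from $3/2$ to $5/3$. Hence $\Delta_2=\frac12\log\frac{10}9=2\phi_2$.

### 2.2 A Polynomial Lower Bound and its Converse

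Example 1 rules out any bound $\Delta_i(S)\ge c\Delta_i$ with $c>0$ that holds for all $S$. Nevertheless, the dimension limits where the value can be small. By a polynomial in $R$, we mean a polynomial in the indicators $\mathbf 1\{j\in R\}$.

**Theorem 1.** *For every concave valuation and every seller with $\Delta_i>0$, there is a real polynomial $P$ of degree at most $d-1$ such that $P(\emptyset)=1$ and*
$$\Delta_i(M\setminus R)\ \ge\ P(R)^2\,\Delta_i\qquad\text{for all }R\subseteq M .$$

The proof first replaces the seller's dataset by one statistic customized to the buyer. The precision gained from that statistic is a squared cofactor divided by two determinants. Removing other sellers can only decrease those determinants.

For the converse we use the following instances.

**Definition 3 (Chains).** Let $d\ge2$ and $i=n$. A *chain* is specified by a small $\delta>0$ and $d-1$ *links* $(M_l,\omega_l)$, where $M_l\subseteq M$ and $\omega_l\ge0$. All records have unit noise.

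- The context is $e_1$, and seller $n$ has one record at $e_d$.
- For each $l$, every seller in $M_l$ has a record at $\sqrt{\delta\omega_l}\,(e_l+e_{l+1})$.
- The prior is chosen so that $H_M=I+\delta\sum_l(e_le_{l+1}^T+e_{l+1}e_l^T)$.

Put $\Pi(R)=\prod_{l}(1-\omega_l|M_l\cap R|)$ and $\nu=\max\{1,\max_l\omega_l|M_l|\}$.

Rescaling the context replaces $u(\tau)$ by $u(c\tau)$. When constructing examples, we may therefore assume that $u$ is differentiable at $1$.

**Proposition 1.** *A chain has a valid prior whenever $\delta\le1/(12d\nu)$. For every $R\subseteq M$,*
$$\lim_{\delta\to0}\ \Delta_n(M\setminus R)/\Delta_n=\Pi(R)^2 .$$
*For the canonical valuation and $\delta\le1/(12d\nu)$,*
$$\tfrac1{20}\,\delta^{2d-2}\,\Pi(R)^2\le\Delta_n(M\setminus R)\le\tfrac43\,\delta^{2d-2}\,\Pi(R)^2. \tag{2}$$

**Example 2 (Example 1 Continued).** Take $d=2$ and one link held by many sellers, a fraction $t$ of whom are missing. If the prior makes the two coordinates independent, the relative value of the record at $e_2$ tends to $(1-t)^2$. Its average is $1/3$.

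With a suitable prior correlation, the relative value tends instead to $(1-3t/2)^2$, whose average is $1/4$. The record is then worthless at the point where the other data cancel the prior correlation. The next section shows that $1/4$ is the worst case in dimension two.

## 3 The Exact Comparison with Data Shapley and its Variants

### 3.1 Sellers with Arbitrary Datasets

Fix $n$, $d$ and $u$. The *worst-case ratio* of a semivalue is the supremum of $\Delta_i/\phi_i^w$ over all priors, contexts and datasets with $\Delta_i>0$. Define
$$\lambda_d(w)=\min\Big\{\sum_{k=0}^{n-1}w_kQ(k)^2:\ Q\in\mathbb R[k],\ \deg Q<d,\ Q(0)=1\Big\}.$$
This is the Christoffel function of $w$ at zero.

**Theorem 2.** *For every concave valuation, the worst-case ratio of the semivalue $w$ is exactly $1/\lambda_d(w)$, with $1/0=\infty$. It is approached by instances in which seller $i$ has a single record and all other sellers have identical designs.*

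**Corollary 1 (Data Shapley).** *The worst-case ratio of Data Shapley is*
$$K(n,d)=n\left(1-\binom{n-1}{d}\Big/\binom{n+d-1}{d}\right).$$
*It satisfies $\frac13\min\{n,d^2\}\le K(n,d)\le\min\{n,d^2\}$. It is nondecreasing in $n$, with limit $d^2$.*

In particular, $K(n,1)=1$ and $K(n,2)=(4n-2)/(n+1)$. So Data Shapley never understates in the one-parameter setting of the example of Ai et al., and it can understate in every higher dimension. Once $d$ is of order $\sqrt n$, the trivial bound $n$ is correct up to a constant.

**Corollary 2 (Variants).** *The worst-case ratio of Data Banzhaf is $\sum_{l<d}\binom{n-1}l$. The supremum over $n$ of the worst-case ratio of Beta$(\alpha,1)$-Shapley is $\binom{d-1+\alpha}{d-1}^2$.*

With two parameters, the ratio is below $4$ for Data Shapley. It approaches $289$ for Beta$(16,1)$-Shapley and equals $n$ for Data Banzhaf.

**Remark 1.** The upper bounds are linear in $V$, so they also hold when the buyer averages over a distribution of contexts. They apply to feature importance as well. Suppose the features and the response follow a Gaussian model with $d$ common factors and independent idiosyncratic noise. Taking $u(\tau)=-1/\tau$ shows that deleting a feature lowers the population $R^2$ by at most $d^2$ times that feature's Shapley share of $R^2$.

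### 3.2 Sellers with Single Records

Data Shapley is often applied record by record, whereas the extremal sellers in Theorem 2 hold a record on every link. Let $K_{\rm rec}(n,d)\le K(n,d)$ be the worst-case ratio of Data Shapley when all sellers hold single records.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every concave valuation:*

1. *$K_{\rm rec}(n,d)\ge d^2e^{-2d/\sqrt m}$ for every integer $m\ge1$ with $n>m(d-1)$. In particular, $K_{\rm rec}(n,d)\to d^2$ as $n\to\infty$.*
2. *$K_{\rm rec}(n,d)\ge c\min\{n,d^2\}$ for all $n$ and $d$.*

The links must now have disjoint sets of sellers. They then fluctuate independently, which spoils the cancellation in Example 2. Part 1 suppresses these fluctuations with order $d^3$ records. Part 2 needs only order $d^2$ records, because it uses many small links to damp the fluctuations of a few large ones.

## 4 Paying for Data Production: When the Gap is Only Linear

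### 4.1 Non-negligible Values and the Effective Dimension

The values in a chain are small. The next result shows that this is necessary for a quadratic gap. It also gives a bound when $d$ is very large. Define the *effective dimension*
$$d_{\rm eff}=\operatorname{tr}\Big(H_N^{-1}\sum_{j\in N}A_j\Big)\le d .$$

**Theorem 4.** *Under the canonical valuation, suppose $\Delta_i>0$ and let $L=\big\lceil\frac12\log\big(1+\frac1{2\Delta_i}\big)\big\rceil$. Then*
$$\Delta_i\le\max\{4L^2,\ 87\,L\,d_{\rm eff}\}\cdot\phi_i .$$
*Conversely, for all integers $a\ge1$ and $b\ge2$, there is an instance with single records in which*
$$d_{\rm eff}\le a+2,\qquad L=O(b\log(a+b)),\qquad \Delta_i\ge\tfrac1{60}\,b(a+b)\,\phi_i .$$

On these instances the upper bound is tight within a factor $O(\log^2(a+b))$. For a dataset worth at least $0.1$ nats we have $L=1$, so the ratio is $O(1+d_{\rm eff})$.

### 4.2 The Best Division of the Buyer's Value

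Data Shapley distributes exactly $V(N)$. One might suspect that this budget constraint is what forces the factor $d^2$. It forces only a factor $d$.

**Theorem 5.** *For every concave valuation,*
$$\sum_{i\in N}\Delta_i\le\min\{n,\ d,\ d_{\rm eff}+1\}\cdot V(N).$$
*For the canonical valuation, the supremum of $\sum_i\Delta_i/V(N)$ is $\min\{n,d\}$.*

Dividing $V(N)$ in proportion to instrumental values thus gives every seller at least $\Delta_i/\min\{n,d\}$. Under the canonical valuation, no rule that pays at most $V(N)$ in total guarantees a larger fraction.

A buyer who wants to keep Data Shapley can pay $\phi_i/2+\Delta_i/(2d)$ instead. This stays within budget, preserves half of each Shapley payment, and has worst-case ratio at most $2d$.

## 5 Conclusion and Discussion

In Bayesian linear regression, polynomials of degree $d-1$ govern how far an average contribution can fall below the instrumental value. This gives the exact worst case for every semivalue. In large markets, Data Shapley can lose a factor $d^2$, whereas the best division of the same total loses a factor $d$.

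Two quantitative questions remain. For single records and finite $n$, we have found the ratio only up to an absolute constant. Theorem 4 also leaves a logarithmic gap. Beyond these, it would be useful to know whether a bound depending only on dimension holds for generalized linear models, where posterior precision depends on the realized labels.

# Appendix

## A Omitted Proof in Section 2

Let $H^\circ$ be $H$ without its first row and column. An empty determinant equals one.

**Lemma 1.** *If $x=e_1$, $H\succ0$ and $H'=H+zz^T$, then*
$$\tau(H')-\tau(H)=\frac{(x^T\operatorname{adj}(H)z)^2}{\det H^\circ\,\det H'^\circ}.$$

*Proof.* Put $s=z^TH^{-1}z$. The Sherman–Morrison formula gives
$$\frac1{\tau(H)}-\frac1{\tau(H')}=\frac{(x^TH^{-1}z)^2}{1+s}. \tag{3}$$
Multiply by $\tau(H)\tau(H')$. Then substitute $\tau(H)=\det H/\det H^\circ$ and $\tau(H')=(1+s)\det H/\det H'^\circ$. ∎

### A.1 Proof of Theorem 1

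We first reduce to one record. Let $v=H_N^{-1}x$. If $A_iv=0$, then $H_Mv=x$, which would give $\Delta_i=0$. So we may define
$$z=\frac{A_iv}{\sqrt{v^TA_iv}} .$$
Cauchy–Schwarz gives $zz^T\preceq A_i$. Also $zz^Tv=A_iv$, so $(H_M+zz^T)v=x$ and $\tau(H_M+zz^T)=\tau(H_N)$.

For $S\subseteq M$, write $\tau_S=\tau(H_S)$ and $\tau'_S=\tau(H_S+zz^T)$. Since $\tau$ is monotone in the semidefinite order,
$$\Delta_i(S)\ge u(\tau'_S)-u(\tau_S),\qquad\text{with equality for }S=M .$$

Now define
$$P(R)=\frac{x^T\operatorname{adj}\big(H_M-\sum_{j\in R}A_j\big)z}{x^T\operatorname{adj}(H_M)z}. \tag{4}$$
The denominator is nonzero by (3), because $\Delta_i>0$. Entries of the adjugate have degree $d-1$ in the entries of the matrix. Hence $\deg P\le d-1$, whatever the ranks of the $A_j$.

The ratio (4) is invariant under linear changes of parameter, so assume $x=e_1$. Let $S=M\setminus R$. Both determinants in the denominator of Lemma 1 are no larger at $H_S$ than at $H_M$. Therefore
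$$\tau'_S-\tau_S\ge P(R)^2(\tau'_M-\tau_M).$$

If $P(R)=0$, the theorem is trivial for this $R$. Otherwise $\tau'_S>\tau_S$. Chord slopes of a concave function are nonincreasing in both endpoints, and we have $\tau_S\le\tau_M$ and $\tau'_S\le\tau'_M$. Hence
$$u(\tau'_S)-u(\tau_S)\ \ge\ \frac{\Delta_i}{\tau'_M-\tau_M}\,(\tau'_S-\tau_S)\ \ge\ P(R)^2\Delta_i .\qquad∎$$

### A.2 Proof of Proposition 1

The matrix $H=H_{M\setminus R}$ is tridiagonal, with $H_{l,l+1}=\delta(1-\omega_l|M_l\cap R|)$. Each row of $H-I$ has absolute sum at most $2\delta+4\delta\nu$. Thus
$$\|H-I\|\le6\delta\nu\le\frac1{2d}.$$
The case $R=M$ shows that the prior precision is positive definite.

Deleting the last row and first column of $H$ leaves a triangular matrix with diagonal entries $H_{l,l+1}$. Hence $e_1^T\operatorname{adj}(H)e_d=\pm\delta^{d-1}\Pi(R)$. Let $H^{\circ\circ}$ be $H$ without the indices $1$ and $d$. Lemma 1 gives
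$$\tau(H+e_de_d^T)-\tau(H)=\frac{\delta^{2d-2}\,\Pi(R)^2}{\det H^\circ\,(\det H^\circ+\det H^{\circ\circ})}.$$

As $\delta\to0$, the denominator tends to $2$ and both precisions tend to $1$. By concavity, chord slopes of $u$ near $1$ tend to $u'(1)>0$. Since $\Pi(\emptyset)=1$, the limit follows.

For (2), every principal minor of $H$ lies in $[1/2,2]$, so the denominator lies in $[1/2,8]$. Both precisions lie between $\lambda_{\min}(H)\ge3/4$ and $H_{11}\le5/4$. On this interval the slope of $\frac12\log$ lies in $[2/5,2/3]$. Multiplying these bounds gives (2). ∎

We record one consequence. Suppose the sets $M_l$ are disjoint, with sizes $m_l$. Then every seller holds a single record, and the counts $|M_l\cap R_t|$ are independent binomials. Therefore
$$\mathbb E\,\Pi(R_t)^2=\prod_l\Big[(1-\omega_lm_lt)^2+\omega_l^2m_l\,t(1-t)\Big]. \tag{5}$$

## B Omitted Proof in Section 3

### B.1 Proof of Theorem 2

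Take $P$ from Theorem 1 and make it multilinear. A monomial in $r$ distinct indicators has mean $\binom kr/\binom{n-1}r$ on a uniform $k$-set. So $Q(k)=\mathbb E_{|R|=k}P(R)$ is a polynomial of degree less than $d$, with $Q(0)=1$. Jensen's inequality gives
$$\phi_i^w\ge\Delta_i\sum_kw_kQ(k)^2\ge\lambda_d(w)\Delta_i .$$

We turn to sharpness. For $d=1$ we have $\lambda_1(w)=1$, and equality holds when all other $A_j$ vanish.

For $d\ge2$, factor a minimizer as $Q(k)=\prod_{l=1}^{d-1}(1-\omega_lk)$, with complex and possibly zero $\omega_l$. Replacing each $\omega_l$ by $\max\{\operatorname{Re}\omega_l,0\}$ does not increase $|Q(k)|$ at any $k\ge0$. We may thus assume that all $\omega_l\ge0$.

The chain with links $(M,\omega_l)$ has $\Pi(R)=Q(|R|)$. By Proposition 1, $\phi_n^w/\Delta_n\to\lambda_d(w)$ as $\delta\to0$. ∎

### B.2 Proof of Corollary 1

Let $p_0,p_1,\dots$ be the orthonormal polynomials of a measure. Expanding $Q$ in this basis and applying Cauchy–Schwarz gives
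$$\min\{\|Q\|^2:\deg Q<d,\ Q(0)=1\}=\Big(\sum_{l<d}p_l(0)^2\Big)^{-1}. \tag{6}$$
If the support is $\{0,\dots,n-1\}$ and $d>n$, the sum stops at $l=n-1$.

The uniform measure on this set has the discrete Chebyshev polynomials $t_l$ as orthogonal polynomials (Szegő, 1975, §2.8). They satisfy
$$|t_l(0)|=\prod_{r=1}^l(n-r),\qquad \frac1n\sum_{k=0}^{n-1}t_l(k)^2=\frac1{2l+1}\prod_{r=1}^l(n^2-r^2).$$
Consequently
$$K(n,d)=\sum_{l<\min\{n,d\}}(2l+1)\prod_{r=1}^l\frac{n-r}{n+r}.$$
This is nondecreasing in $n$, with limit $\sum_{l<d}(2l+1)=d^2$.

Put
$$c_l=\prod_{r=0}^{l-1}\Big(1-\frac{2r+1}{n+r}\Big)=\binom{n-1}l\Big/\binom{n+l-1}l .$$
The $l$-th summand equals $n(c_l-c_{l+1})$. So $K(n,d)=n(1-c_d)\le n$.

If $d\ge n$, then $c_d=0$. If $d<n$, then $c_d\le e^{-d^2/(2n)}$. In both cases $K(n,d)\ge(1-e^{-1/2})\min\{n,d^2\}$, and $1-e^{-1/2}>1/3$. ∎

### B.3 Proof of Corollary 2

The following classical evaluations will also be used later.

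**Lemma 2.** *Minimize over real polynomials $F$ with $\deg F<d$ and $F(0)=1$.*

1. *For $\alpha>0$, the minimum of $\int_0^1\alpha t^{\alpha-1}F^2dt$ is $\binom{d-1+\alpha}{d-1}^{-2}$.*
2. *For $a\ge0$, the minimum of $\int_0^1(1-t)^aF^2dt$ is $\frac1{d(d+a)}$. The minimizer is $\prod_{l=1}^{d-1}(1-\nu_lt)$, with $\nu_l>1$ and $\sum_l\nu_l=\frac12(d-1)(d+a+1)$.*

*Proof.* We use these facts about Jacobi polynomials (Szegő, 1975, Chapter IV). The polynomials $P_l^{(r,s)}(1-2t)$ are orthogonal for the weight $t^r(1-t)^s$, and all their zeros lie in $(0,1)$. They equal $\binom{l+r}l$ at $t=0$, where their logarithmic derivative is $-l(l+r+s+1)/(r+1)$. When $rs=0$, their squared norm is $1/(2l+r+s+1)$.

By (6), the reciprocal of the first minimum is
$$\sum_{l<d}\frac{2l+\alpha}\alpha\binom{l+\alpha-1}l^2=\sum_{l<d}\left[\binom{l+\alpha}l^2-\binom{l-1+\alpha}{l-1}^2\right],$$
where a binomial with lower index $-1$ is zero. This sum telescopes.

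The reciprocal of the second minimum is $\sum_{l<d}(2l+a+1)=d(d+a)$. The minimizer is orthogonal to $tG(t)$ whenever $\deg G<d-1$. It is therefore a multiple of $P_{d-1}^{(1,a)}(1-2t)$, which gives the last claims. ∎

For Data Banzhaf, consider the $l$-th elementary symmetric function of the signs $(-1)^{\mathbf 1\{j\in R\}}$, $j\in M$. It is a polynomial of degree $l$ in $|R|$. These functions are orthogonal when $R$ is uniform. Both the value at $R=\emptyset$ and the second moment equal $\binom{n-1}l$. So $p_l(0)^2=\binom{n-1}l$, and (6) applies.

For Beta$(\alpha,1)$-Shapley, $F(t)=\mathbb E P(R_t)$ has degree less than $d$ and $F(0)=1$. Theorem 1, Jensen's inequality and Lemma 2(1) give the upper bound for every $n$.

Conversely, write the minimizer as $F=\prod_l(1-\nu_lt)$ with $\nu_l\ge0$, as in B.1. Use disjoint links of size $m$ with $\omega_l=\nu_l/m$. As $m\to\infty$, (5) converges uniformly to $F(t)^2$. Proposition 1 completes the proof. ∎

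### B.4 Proof of Theorem 3

By (1), adding sellers with $A_j=0$ does not change $\phi_i$. Adding independent unobserved coordinates does not change $V$. Hence $K_{\rm rec}$ is nondecreasing in both arguments and is at least one. We may assume $d\ge2$.

By (1) and Proposition 1, every chain with disjoint links gives
$$K_{\rm rec}(n,d)\ge\Big(\int_0^1\mathbb E\,\Pi(R_t)^2dt\Big)^{-1}. \tag{7}$$

**Part 1.** Let $F=\prod_l(1-\nu_lt)$ be the minimizer in Lemma 2(2) for $a=0$. Its norm in $L^2[0,1]$ is $1/d$. Use disjoint links of size $m$ with $\omega_l=\nu_l/m$. With $\mathrm i$ the imaginary unit, (5) becomes
$$\mathbb E\,\Pi(R_t)^2=\Big|F\Big(t+\mathrm i\sqrt{t(1-t)/m}\Big)\Big|^2 .$$

Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. For fixed $k$, the associated Legendre functions $(t(1-t))^{k/2}p_j^{(k)}$, $j\ge k$, are orthogonal. For $j<d$ their squared norms are
$$\frac{(j+k)!}{(j-k)!}=\prod_{r=1}^k(j+r)(j+1-r)\le d^{2k}.$$
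Thus $\|(t(1-t))^{k/2}F^{(k)}\|\le d^k\|F\|$. Taylor's formula and the triangle inequality now give
$$\Big(\int_0^1\mathbb E\,\Pi(R_t)^2dt\Big)^{1/2}\le\sum_{k\ge0}\frac{d^k}{m^{k/2}\,k!}\,\|F\|=\frac{e^{d/\sqrt m}}d .$$
Apply (7).

**Part 2.** Fix $\eta=10^{-4}$ and define
$$\Psi(\theta)=\prod_{k\ge1}\left[\Big(1-\frac{\theta^2}{k^2}\Big)^2+\frac{\eta^2}{\sqrt k}\,\frac{\theta^2}{k^2}\right].$$

**Lemma 3.** *We have $\Psi(\theta)\le e^{-\theta^2/2}$ for $0\le\theta\le1$, and $\Psi(\theta)\le\exp(2\pi\eta\,\theta^{3/4})$ for $\theta\ge1$.*

*Proof.* For $y\in[0,1]$ we have $(1-y)^2+\eta^2y\le1-y/2$. This gives the first bound.

The product converges locally uniformly, so for the second bound we may assume that $\theta$ is not an integer. Euler's product for the sine gives
$$\Psi(\theta)=\Big(\frac{\sin\pi\theta}{\pi\theta}\Big)^2\prod_{k\ge1}(1+b_k),\qquad b_k=\frac{\eta^2k^{3/2}\theta^2}{(k-\theta)^2(k+\theta)^2}.$$
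Let $k_0\ge1$ be an integer nearest to $\theta$. Since $|\sin\pi\theta|\le\pi|\theta-k_0|$,
$$\Big(\frac{\sin\pi\theta}{\pi\theta}\Big)^2(1+b_{k_0})\le\pi^{-2}+\eta^2\le1 .$$

Put $y=\eta\theta^{3/4}$. For $k\ne k_0$, the inequality $k^{3/2}\theta^{1/2}\le(k+\theta)^2$ gives $b_k\le y^2/(|k-k_0|-\frac12)^2$. Hence
$$\Psi(\theta)\le\prod_{r\ge1}\Big(1+\frac{y^2}{(r-1/2)^2}\Big)^2=\cosh^2(\pi y)\le e^{2\pi y}.\qquad∎$$

For an integer $r\ge1$, a *block of size $r$* consists of the following $4r$ disjoint links.

- For $k=1,\dots,2r$, one link with $m_k=\lceil r^2k^{-3/2}\eta^{-2}\rceil$ sellers and $\omega_k=r^2/(k^2m_k)$.
- A further $2r$ links, each with one seller and $\omega=1$.

Since $\sum_kk^{-3/2}<2.7$, a block uses at most $3r^2/\eta^2$ sellers.

Put $\theta=r\sqrt t\le r$. We have $\omega_km_kt=\theta^2/k^2$ and $\omega_k\le\eta^2/\sqrt k$. So the factor of (5) from the $k$-th link of the first kind is at most the $k$-th factor of $\Psi(\theta)$. The links of the second kind contribute
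$$(1-t)^{2r}\le e^{-2\theta^2/r}\le\prod_{k>2r}\Big(1-\frac{\theta^2}{k^2}\Big)^2 .$$
Here we used $1-y\ge e^{-2y}$ on $[0,1/4]$ and $\sum_{k>2r}k^{-2}\le1/(2r)$. The whole block therefore contributes at most $\Psi(r\sqrt t)$ to (5).

Now let $r=4^J$. Form one chain from $3^j$ blocks of size $r/4^j$ for each $j=0,\dots,J$, all with disjoint sellers. Summing geometric series, its dimension is at most $16r$ and it has at most $4r^2/\eta^2$ sellers in total. With $\theta=r\sqrt t$,
$$G(t):=\mathbb E\,\Pi(R_t)^2\le\prod_{j=0}^J\Psi(\theta/4^j)^{3^j}.$$

If $\theta\le1$, then $G(t)\le1$. Otherwise choose $h\in\{1,\dots,J\}$ with $4^{h-1}<\theta\le4^h$. Apply the first bound of Lemma 3 for $j\ge h$ and the second for $j<h$:
$$\log G(t)\le-\frac{3^h}{32}+2\pi\eta\sum_{j<h}3^j4^{3(h-j)/4}\le3^h\Big(-\frac1{32}+34\pi\eta\Big)\le-\frac{\theta^{3/4}}{64}.$$
We used $\sum_{s\ge1}(4^{3/4}/3)^s<17$, then $34\pi\eta<1/64$ and $3^h\ge\theta^{3/4}$. It follows that
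$$\int_0^1G(t)\,dt\le\frac1{r^2}\Big(1+2\int_1^\infty\theta\,e^{-\theta^{3/4}/64}d\theta\Big)=\frac C{r^2}$$
for an absolute constant $C$.

Take the largest $r=4^J$ with $16r\le d$ and $4r^2/\eta^2\le n$. Then $r^2$ is at least a constant times $\min\{n,d^2\}$, and (7) proves the claim. If no such $r$ exists, then $\min\{n,d^2\}$ is bounded by an absolute constant, and $K_{\rm rec}\ge1$ suffices. ∎

## C Omitted Proof in Section 4

### C.1 Proof of Theorem 4

**Upper bound.** Take $z$ from A.1. Let $\hat x$ and $\hat z$ be the unit vectors along $H_M^{-1/2}x$ and $H_M^{-1/2}z$, and put $\rho=\hat x^T\hat z$. Multiplying (3) by $\tau(H_M)$ shows that $1-e^{-2\Delta_i}\le\rho^2$. Hence
$$\rho^2\ge\frac{2\Delta_i}{1+2\Delta_i}\ge e^{-2L}. \tag{8}$$

Put $B_j=H_M^{-1/2}A_jH_M^{-1/2}$. Then
$$\sum_{j\in M}\operatorname{tr}B_j=d-\operatorname{tr}(H_M^{-1}H_\emptyset)\le d-\operatorname{tr}(H_N^{-1}H_\emptyset)=d_{\rm eff}.$$
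For $s\in[0,1]^M$, define
$$C(s)=I-\sum_js_jB_j,\qquad g(s)=\hat x^T\operatorname{adj}(C(s))\hat z .$$
Note that $0\prec C(s)\preceq I$. The polynomial (4) is $g(\mathbf 1_R)/\rho$.

Write $F(t)=\mathbb E\,g(\mathbf 1_{R_t})=\sum_kf_kt^k$, so that $f_0=\rho$. By (1), Theorem 1 and Jensen's inequality,
$$\frac{\phi_i}{\Delta_i}\ge\frac1{\rho^2}\int_0^1F(t)^2dt. \tag{9}$$

We claim that $|f_k|\le d_{\rm eff}^k/k!$. Let $U$ and $W$ be $d\times r$ matrices with unit columns $U_l$ and $W_l$. By the matrix determinant lemma, the $r$-th derivative of $\det$ at $C$ in the directions $U_1W_1^T,\dots,U_rW_r^T$ is
$$\det C\cdot\det(W^TC^{-1}U).$$
This vanishes for $r>d$. For $r\le d$, the second factor has modulus at most the product of the $r$ largest eigenvalues of $C^{-1}$. So the derivative has modulus at most one whenever $0\prec C\preceq I$.

The function $g$ is the derivative of $\det$ at $C(s)$ in the direction $\hat z\hat x^T$. Decompose each $B_j$ spectrally and use multilinearity of derivatives. For $T\subseteq M$, the mixed partial derivative $\partial_Tg$ then satisfies
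$$|\partial_Tg|\le\prod_{j\in T}\operatorname{tr}B_j\qquad\text{on }[0,1]^M .$$
The fundamental theorem of calculus, applied in each coordinate, gives
$$g(\mathbf 1_R)=\sum_{T\subseteq R}\int_{[0,1]^T}\partial_Tg(s_T,0)\,ds_T .$$
Since $\mathbb P(T\subseteq R_t)=t^{|T|}$, we obtain
$$|f_k|\le\sum_{|T|=k}\prod_{j\in T}\operatorname{tr}B_j\le\frac{d_{\rm eff}^k}{k!},$$
as claimed.

Let $h=\min\{1,L/(8e\,d_{\rm eff})\}$. For $t\in[0,h]$, the inequality $k!\ge(k/e)^k$ and (8) give
$$\Big|\sum_{k\ge L}f_kt^k\Big|\le\sum_{k\ge L}8^{-k}\le\frac{e^{-L}}{2L}\le\frac{|\rho|}{2L}.$$
By Lemma 2(2) with $a=0$, rescaled to $[0,h]$, the root mean square of $\sum_{k<L}f_kt^k$ on that interval is at least $|\rho|/L$. So the root mean square of $F$ there is at least $|\rho|/(2L)$.

By (9), $\phi_i/\Delta_i\ge h/(4L^2)$. Since $32e<87$, the upper bound follows.

**Lower bound.** Take the minimizer $\prod_l(1-\nu_lt)$ of Lemma 2(2) with $d=b$. It has $\sum_l\nu_l\le(a+b)^2$. Build a chain of dimension $b$ with disjoint links of size $m$, and set
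$$\omega_l=\frac{\nu_l}m,\qquad\delta=\frac1{12b(a+b)^2}.$$
Then (2) applies. By (5), we can fix $m$ so large that
$$\int_0^1(1-t)^a\,\mathbb E\,\Pi(R_t)^2dt\le\frac2{b(a+b)}.$$

Add $a$ independent parameters $\gamma_1,\dots,\gamma_a$, each with prior variance $T$. Add $a$ sellers, the $k$-th of whom observes $\gamma_k$ with noise variance $1/T$. Change the record of the valued seller $i$ to $\beta_b+\sum_k\gamma_k+\epsilon$.

Given the data of any coalition of other sellers, the $\gamma_k$ remain independent of the chain's parameters. They therefore only add to the noise in seller $i$'s record. As $T\to\infty$, the added variance tends to zero if all $a$ new sellers are present, and to infinity otherwise. By (1) and (2),
$$\lim_{T\to\infty}\Delta_i\ge\frac{\delta^{2b-2}}{20},\qquad\lim_{T\to\infty}\phi_i\le\frac{8\,\delta^{2b-2}}{3b(a+b)}.$$
For large $T$ we get $\Delta_i/\phi_i\ge b(a+b)/60$ and $L=O(b\log(a+b))$.

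Finally, each of the $a+1$ records outside the links contributes at most one to $d_{\rm eff}$. The links contribute at most $\frac43\cdot2\delta\sum_l\nu_l\le1$, because $H_N\succeq H_M$ and $H_M$ is block diagonal with chain block at least $\frac34I$. ∎

### C.2 Proof of Theorem 5

The factor $n$ follows from monotonicity. For the other two, write $\tau_S=\tau(H_S)$. We may assume $\tau_N>\tau_\emptyset$, since otherwise all values vanish.

Cauchy–Schwarz gives $H_\emptyset\succeq\tau_\emptyset xx^T$. Hence
$$G:=H_N-\tau_\emptyset xx^T\succeq\sum_iA_i .$$
Moreover $G\succ0$, because $\tau_\emptyset\,x^TH_N^{-1}x<1$. Put $h_i=\operatorname{tr}(G^{-1}A_i)$. Then $A_i\preceq h_iG$ and $\sum_ih_i\le d$.

By Sherman–Morrison, $G^{-1}=H_N^{-1}+yy^T$ for some vector $y$. Since $yy^T\preceq G^{-1}$, we have $y^TGy\le1$. Thus also $\sum_ih_i\le d_{\rm eff}+1$.

If $h_i\le1$ and $v^Tx=1$, then
$$v^TH_{N\setminus\{i\}}v-\tau_\emptyset=v^T(G-A_i)v\ge(1-h_i)\,v^TGv\ge(1-h_i)(\tau_N-\tau_\emptyset).$$
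Minimizing over $v$ gives $\tau_{N\setminus\{i\}}\ge h_i\tau_\emptyset+(1-h_i)\tau_N$. Since $u$ is increasing and concave, $\Delta_i\le h_iV(N)$. This inequality is trivial when $h_i>1$. Summing over $i$ proves the bound.

For sharpness, let $k=\min\{n,d\}$. Take the prior $\mathcal N(0,I_d)$ and $x=e_1+\dots+e_k$. Let $A_j=Te_je_j^T$ for $j\le k$, and $A_j=0$ otherwise. Under the canonical valuation,
$$V(N)=\tfrac12\log(1+T),\qquad\Delta_j=\tfrac12\log(1+T/k)\quad(j\le k).$$
Hence $\sum_j\Delta_j/V(N)\to k$ as $T\to\infty$. ∎
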